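# Identifiability of dynamic networks up to scaling: sources, sinks and short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper [1] showed that a dynamic network is generically identifiable only if its sources and dources are excited, its sinks and dinks are measured, and every other node is excited or measured. The last condition imposes $n$ excitations or measurements on a network of $n$ nodes. It arises because the signal at a hidden node, one that is neither excited nor measured, can be rescaled without changing the data. In the present paper we ask when this rescaling is the only ambiguity, for a known topology and modules of unrestricted order. Dources and dinks remain obstacles, and we prove a sufficient condition that is just as local. A network is generically identifiable up to scaling if every module lies on a path of length at most $h$ from an excited node to a measured node, and every node on a cycle of length at most $8(h+2)^2$ is both excited and measured. Cycles are taken without regard to edge directions, and uniqueness is global. It follows that, for every network and every $g\ge2$, identifiability up to scaling is obtained by exciting the sources, measuring the sinks, doing both on the cycles of length at most $g$, and adding $O(n\log g/g)$ excitations and measurements. This last term is optimal up to the logarithm. If only $o(n)$ nodes lie on cycles of each fixed length, the least number of excitations and measurements is thus the number of sources and sinks plus $o(n)$.

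## I. Introduction

This paper concerns the number of nodes that must be excited or measured in order to identify a dynamic network. In the framework of [2], the nodes of a directed graph carry signals and its edges carry unknown transfer functions, called modules. The question is whether the modules are determined by the transfer matrix from the excited nodes to the measured nodes.

When all nodes are excited, generic identifiability is characterized by vertex-disjoint paths [3]. Partial excitation was combined with partial measurement in [4], where it was shown that every node must be excited or measured. An excitation and measurement pattern (EMP) that guarantees identifiability, called a valid EMP in [5], therefore has cardinality at least $n$. Valid EMPs have been characterized for trees [4] and loops [6], [7], and sufficient conditions are known for acyclic networks [8]. For arbitrary networks, [9] gave a rank test for generic *local* identifiability. Hansson [10] has recently shown that a network can pass this test and still have two solutions, so global uniqueness needs a separate argument.

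The paper [1] added two types of nodes to the picture. Dources must be excited and dinks must be measured, and together with sources and sinks they are the only nodes with these properties. A dource or a dink is recognized from its immediate neighborhood, and it always lies on a triangle of the graph.

Two kinds of necessary conditions thus stand side by side. Leaving a dource unexcited causes a real loss: two parallel paths can no longer be told apart. Leaving a node hidden allows its signal to be multiplied by an arbitrary factor, which changes no loop gain and no gain of a path between non-hidden nodes. Yet it is the second condition that makes the cost grow like $n$. This raises the question of how many nodes are needed once the scaling of hidden signals is accepted, and whether the remaining obstacles are also local.

Our answer is that, apart from sources, sinks and short cycles, very little is needed. Let $\nu$ be the least cardinality of an EMP that identifies the network generically up to scaling. Suppose the network has $f$ sources, $s$ sinks, and $n_g$ nodes on undirected cycles of length at most $g$. We prove that, for every network without isolated nodes and every $g\ge2$,

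$$
f+s\;\le\;\nu\;\le\;f+s+2n_g+K\,n\,\frac{\log g}{g},
$$

where $K$ is an absolute constant. No bound on the degrees is required, and feedback loops are allowed. If there is no cycle of length at most $g$ and all in-degrees and out-degrees are at least two, the fraction of nodes needed decreases exponentially with $g$. Two opposite edges count as a cycle of length two, so these bounds give no saving when all links are bidirectional.

Hidden nodes have been treated before under other assumptions. A single module can be identified from part of a network [11]. Reduced planar networks with positive weights are determined by boundary data [12], [13], up to the same scaling in the directed case. Polytrees with unmeasured nodes [14] and cyclic causal models with latent variables [15] have been studied when every node is driven by noise. Nonlinear node dynamics allow generic local identifiability from very few nodes [16]. We know of no earlier result that gives global uniqueness for all modules of a linear, nonplanar network with feedback from $o(n)$ nodes, without restricting the orders.

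Our proof starts from the Jacobian used in [9]. It then uses the fact that two generic solutions have the same tangent space, an idea from rigidity theory [17] and tensor decomposition [18]. The new step is to determine the relevant rank-one matrices in this tangent space from the local topology. They allow the hidden nodes to be recognized one after another along short paths.

Section II contains the definitions and two reductions. Section III shows that dources and dinks keep their rôle when nodes are hidden. Section IV proves the sufficient condition, and Section V derives the bounds on $\nu$. Section VI discusses two examples, and Section VII concludes.

## II. Definitions, Notations and Preliminaries

We consider a network

$$
w(t)=G(z)w(t)+Br(t),
$$

in which $Cw(t)$ is measured. The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The pair $(\mathcal B,\mathcal C)$ is an EMP, of cardinality $|\mathcal B|+|\mathcal C|$. The data determine

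$$
M=CTB,\qquad T=(I-G)^{-1}.
$$

The graph $\mathcal G$ is known. It has $n$ nodes and $m$ edges, with no self-loops and no isolated nodes. The edge $j\to i$ carries the module $G_{ij}$. A matrix is *consistent* with $\mathcal G$ if it vanishes outside the edges. We use the following terms.

- $\mathcal N_j^-$ and $\mathcal N_j^+$ are the sets of in-neighbors and out-neighbors of $j$.
- A *source* has no incoming edge, a *sink* has no outgoing edge, and the other nodes are *internal*.
- A node is *hidden* if it is neither excited nor measured.
- Paths and walks are directed unless stated otherwise, and $d(u,v)$ is the directed distance from $u$ to $v$.
- Cycles are undirected unless stated otherwise. Two opposite edges form a cycle of length two.

We shall often use the fact that an edge traversed exactly once by an undirected closed walk lies on a cycle no longer than that walk.

**Definition 1** ([1]). An internal node is a *dource* if it has an out-neighbor to which all its in-neighbors have an edge. It is a *dink* if it has an in-neighbor with an edge to all its out-neighbors.

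A *scaling* is an invertible diagonal matrix $\Lambda=\operatorname{diag}(\lambda_v)$ with $\lambda_v=1$ at every node that is not hidden. The matrices $G$ and $\Lambda G\Lambda^{-1}$ have the same $M$. We state identifiability for the complex values of the modules. A property holds *generically* if it holds outside the zero set of a nonzero polynomial in these values.

**Definition 2.** An EMP is *valid up to scaling* if the following holds for generic consistent $G$. Every consistent complex matrix $\tilde G$ for which $I-\tilde G$ is invertible and $C(I-\tilde G)^{-1}B=M$ is of the form $\Lambda G\Lambda^{-1}$ for a scaling $\Lambda$. The least cardinality of such an EMP is denoted $\nu$.

This definition implies the corresponding statement for transfer functions. Let $\Phi$ be the exceptional polynomial, and suppose $\Phi(G(z))\not\equiv0$. This holds for almost all parameter values if each module has its own free gain. Let $\tilde G(z)$ be any consistent rational matrix with the same $M(z)$. Applying Definition 2 at each $z$, with finitely many exceptions, gives $\tilde G(z)=\Lambda(z)G(z)\Lambda(z)^{-1}$. The entries of $\Lambda(z)$ are rational, being products of ratios of modules along paths from excited nodes. No assumption on the order, properness or stability of $\tilde G(z)$ is involved.

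A network is called *standard* if its sources are excited, its sinks are measured, and all its internal nodes are hidden. We say that it is *identifiable up to scaling* if this EMP is valid up to scaling.

Consider any EMP that excites the sources and measures the sinks, and let $\mathcal D\subseteq\mathcal B\cap\mathcal C$. The associated *standard form* is built as follows.

- Each $v\in\mathcal D$ is split into a source carrying its outgoing edges and a sink carrying its incoming edges. Isolated copies are discarded.
- Each $v\in\mathcal B\setminus\mathcal D$ that is not a source receives an edge from a new source.
- Each $v\in\mathcal C\setminus\mathcal D$ that is not a sink sends an edge to a new sink.

The new edges are called *pendant*.

**Lemma II.1.** If the standard form is identifiable up to scaling, then the EMP is valid up to scaling.

*Proof.* Let $G$ be generic and let $\tilde G$ have the same $M$. The block $T_{\mathcal{DD}}$ is a submatrix of $M$ and is generically nonsingular. By Jacobi's identity, the principal minor of $I-G$ on the complement of $\mathcal D$ equals $\det(I-G)\det T_{\mathcal{DD}}$. The same identity holds for $\tilde G$, so both standard forms are well posed.

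First give the pendant edges the value $1$. For $v\in\mathcal D$, the source copy of $v$ carries $w_v$ and the sink copy carries $w_v-r_v$. Every other source carries an entry of $r$, and every other sink an entry of $Cw$. Since $T_{\mathcal{DD}}$ is nonsingular, the source signals take all possible values as $r$ varies. Hence $M$ determines the input-output matrix of the standard form.

Giving the pendant edges generic values, the same for $G$ and $\tilde G$, only multiplies rows and columns of this matrix by known constants. The two standard forms are therefore related by a scaling. As their pendant edges agree, this scaling equals $1$ on $\mathcal B\cup\mathcal C$. ∎

The second reduction is a simple case of immersion [19]. Let $v$ be an internal node of a standard network with a single incoming edge $u\to v$. To *eliminate* $v$ is to remove it and to replace each edge $v\to l$ by an edge $u\to l$ with module $G_{lv}G_{vu}$. A node with a single outgoing edge is eliminated dually.

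**Lemma II.2.** Suppose an elimination creates no self-loop and no repeated edge. If the new network is identifiable up to scaling, then so is the original one.

*Proof.* Elimination preserves $M$ and $\det(I-G)$, and it sends generic modules to generic modules. If $\tilde G$ has the same $M$ as a generic $G$, their images are therefore related by a scaling. In particular,

$$
\tilde G_{lv}\tilde G_{vu}=\lambda_lG_{lv}G_{vu}/\lambda_u\neq0 .
$$

Setting $\lambda_v=\lambda_u\tilde G_{vu}/G_{vu}$ gives a scaling that relates $\tilde G$ to $G$. ∎

## III. A necessary condition when nodes are hidden

We first check that the conditions of [1] on dources and dinks survive when scalings are allowed.

**Theorem III.1.** An EMP is valid up to scaling only if

1. every edge lies on a walk from an excited node to a measured node;
2. all sources and dources are excited, and all sinks and dinks are measured;
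3. $|\mathcal B|\,|\mathcal C|\ge m-n+|\mathcal B\cup\mathcal C|$.

*Proof.* If an edge violates 1), then $M$ does not depend on its module. This module can be set to zero, which no scaling does. This proves 1), and with it the statement on sources and sinks.

Let $D$ be an unexcited dource, and let $O$ be an out-neighbor to which all its in-neighbors have an edge. Following the mechanism found in [1], define

$$
I-\tilde G=(I+G_{OD}\,e_Oe_D^{\top})(I-G).
$$

The node $O$ is not an in-neighbor of $D$, since there are no self-loops. Hence $\tilde G$ is consistent with the graph, and $\tilde G_{OD}=0$. Only column $D$ of $T$ has changed, so $M$ is the same. The argument for dinks is dual.

Finally, a generic fiber of the map $G\mapsto M$ is an orbit of the scalings, of dimension at most $n-|\mathcal B\cup\mathcal C|$. The image has dimension at most $|\mathcal B||\mathcal C|$, and 3) follows. ∎

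Once an EMP is valid up to scaling, the scaling can be removed in any way the user finds convenient.

**Proposition III.1.** Suppose $(\mathcal B,\mathcal C)$ is valid up to scaling. Excite or measure each hidden node, the choice being arbitrary at each node. The resulting EMP determines a generic $G$ exactly.

*Proof.* Any solution has $\tilde T=\Lambda T\Lambda^{-1}$. By Theorem III.1, each hidden node $v$ has $T_{vb}\ne0$ and $T_{cv}\neq0$ for some $b\in\mathcal B$ and $c\in\mathcal C$. Measuring or exciting $v$ therefore forces $\lambda_v=1$. ∎

## IV. A sufficient condition based on the local topology

Our main theorem states that condition 1) of Theorem III.1 becomes sufficient when the walks are short compared with the cycles.

**Theorem IV.1.** Let $h\ge1$, and consider an EMP such that

1. every edge lies on a walk of length at most $h$ from an excited node to a measured node;
2. every node on a cycle of length at most $g$ is both excited and measured.

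If $g\ge8(h+2)^2$, the EMP is valid up to scaling. If every unexcited node has at least two in-neighbors and every unmeasured node has at least two out-neighbors, then $g\ge8(h+2)$ is enough.

Together with Theorem III.1, this gives an exact characterization for a class that contains all trees.

**Corollary IV.1.** Suppose the network has no walk longer than $h$ and no cycle of length at most $8(h+2)^2$. An EMP is valid up to scaling if and only if it excites all sources and measures all sinks.

The core of the proof is the following statement on standard networks.

**Proposition IV.1.** Consider a standard network in which

- every internal node has at least two in-neighbors and two out-neighbors;
- every edge lies on a path of length at most $h$ from a source to a sink;
- no cycle of length at most $8h$ passes through an internal node.

Then the network is identifiable up to scaling.

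### A. Reduction to Proposition IV.1

**Lemma IV.1.** Assume 1) and 2) of Theorem IV.1. Put $H=h+2$ and suppose $g\ge2H$. By eliminations as in Lemma II.2, the standard form with $\mathcal D=\mathcal B\cap\mathcal C$ can be turned into a network in which

- all internal in-degrees and out-degrees are at least two;
- every edge lies on a path of length at most $H$ from a source to a sink;
- no cycle of length at most $g/H$ passes through an internal node.

*Proof.* Call an edge of the standard form *direct* if it joins a source to a sink. Give every edge of the standard form the weight $1$. Give an edge created by an elimination the sum of the two weights it replaces. We show that two properties hold throughout:

(a) every edge lies on a path of weight at most $H$ from a source to a sink;

(b) every cycle of weight at most $g$ consists of direct edges of the standard form.

Consider first the standard form itself. A cycle through an internal node $v$ contains no pendant edge. It gives a closed walk of $\mathcal G$ through $v$ with no repeated edge. Since $v\notin\mathcal D$, its length exceeds $g$, which proves (b).

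For (a), take the walk supplied by 1). Cut it at the nearest nodes of $\mathcal D$ on either side of the given edge, if there are any, and add pendant edges where needed. The result has length at most $H$, and it is a path by (b). A pendant edge at $v$ is handled by using the part of such a walk that starts or ends at $v$.

Now eliminate a node $v$ with a single incoming edge $u\to v$. Property (a) is preserved, because every path from a source through $v$ uses $u\to v$. Suppose a new edge $u\to l$ lay on a cycle of weight at most $g$. Expanding the new edges would give a closed walk of the same weight that traverses $v\to l$ exactly once, contrary to (b). So (b) is preserved as well. A self-loop or a repeated edge would be a cycle of weight at most $2H\le g$, so none is created. The dual elimination is treated in the same way.

We continue until no elimination is possible. Every edge then has weight between $1$ and $H$, and the conclusions follow. ∎

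Theorem IV.1 follows from Lemmas II.1, II.2 and IV.1, and from Proposition IV.1 with $H$ in place of $h$. Under the additional degree assumption no elimination is needed, and (b) shows that $g\ge8H$ suffices.

It remains to prove Proposition IV.1, whose assumptions are in force for the rest of this section. We may suppose that there is an internal node, so that $h\ge2$. The assumptions are invariant under reversal of all edges, so every statement below has a dual.

### B. Independence of nearby signals

We use three consequences of the assumptions.

- **(F1)** No undirected closed walk of length at most $8h$ traverses exactly once an edge incident to an internal node.
- **(F2)** There is no directed cycle of length at most $8h$, and two walks with the same ends and total length at most $8h$ coincide. In particular, a walk of length at most $4h$ is the unique shortest walk between its ends.
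- **(F3)** Every incoming edge of an internal node is the last edge of a path of length at most $h-1$ from a source. For different incoming edges, these paths start at different sources.

Let $x_i$ be column $i$ of $T$ restricted to the sinks, and let $y_j$ be row $j$ of $T$ restricted to the sources. Thus $x_c=e_c$ for a sink $c$, and $y_b=e_b^\top$ for a source $b$. Put

$$
P_i=\operatorname{span}\{y_j:j\in\mathcal N_i^-\},\qquad Q_j=\operatorname{span}\{x_i:i\in\mathcal N_j^+\}.
$$

For an internal node $v$ we have

$$
y_v=\sum_{j\in\mathcal N_v^-}G_{vj}y_j\in P_v,\qquad x_v=\sum_{i\in\mathcal N_v^+}G_{iv}x_i\in Q_v. \tag{1}
$$

To establish generic rank conditions we use the matrix $G_t$ in which every module equals an indeterminate $t$. We work in the field of Laurent series in $t$, and write $\operatorname{ord}$ for the order at $t=0$. At $G_t$ we have $\operatorname{ord}y_j(b)=d(b,j)$. A minor that is nonzero at $G_t$ is generically nonzero.

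Call two distinct nodes *linked* if they are joined by an undirected path of length at most four whose first and last edges point away from them. For example, any two in-neighbors of a node are linked.

**Lemma IV.2.**

(a) If $z$ and $z'$ are linked, then $d(b,z)+d(b,z')>8h-4$ for every source $b$.

(b) Let $Z$ be a set of pairwise linked nodes containing no sink. The vectors $y_z$, $z\in Z$, are linearly independent at $G_t$, and hence generically. They remain so if $e_{b_0}^\top$ is added for any source $b_0\notin Z$.

*Proof.* (a) Suppose the inequality fails, and take shortest paths from $b$ to $z$ and to $z'$. One of the two nodes, say $z'$, is internal and does not lie on the path to the other. These two paths and the linking path form a closed walk of length at most $8h$. It traverses exactly once the edge of the linking path that leaves $z'$. This contradicts (F1).

(b) For each $z\in Z$ choose a source $b_z$ with $d(b_z,z)\le h-1$. By (F3) we can take $b_z\ne b_0$. The matrix $(y_{z'}(b_z))_{z,z'\in Z}$ has diagonal entries of order at most $h-1$. By (a), its other entries have order greater than $h$. It is therefore nonsingular, while $e_{b_0}^\top$ vanishes at all the $b_z$. ∎

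In particular, generically, $\dim P_v\ge2$ and $\dim Q_v\ge2$ for every internal node $v$, and neither $x_v$ nor $y_v$ is a multiple of a unit vector.

### C. The tangent space

Let $\theta$ assign a number $\theta_{ij}$ to each edge $j\to i$. The derivative of $M$ in the direction $(\theta_{ij}G_{ij})$ is

$$
J(\theta)=\sum_{j\to i}\theta_{ij}G_{ij}\,x_iy_j .
$$

When all modules are nonzero, the image of $J$ is

$$
L=\operatorname{span}\{x_iy_j: j\to i\}.
$$

Call $\theta$ a *gradient* if $\theta_{ij}=\varphi(i)-\varphi(j)$ for a function $\varphi$ that vanishes at the sources and sinks. Gradients are the infinitesimal scalings, so $J$ vanishes on them. They form a space of dimension $n_I$, the number of internal nodes.

**Lemma IV.3.** Let $Z$ be one of the following sets:

- the empty set, or a single node that is not a sink, in which case we put $Z^+=Z$;
- the set $\mathcal N_i^-$ for a node $i$ that is not a source, in which case we put $Z^+=Z\cup\{i\}$.

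Let $\Theta$ be the space spanned by the gradients and by the vectors supported on edges that leave nodes of $Z^+$. For generic $G$, all rows of $J(\theta)$ lie in $\operatorname{span}\{y_j:j\in Z\}$ if and only if $\theta\in\Theta$.

*Proof.* Sufficiency follows from (1). For necessity, consider the linear system

$$
J(\theta)=\sum_{j\in Z}u_jy_j \tag{2}
$$

in $\theta$ and the column vectors $u_j$. By Lemma IV.2, the $u_j$ are determined by $\theta$. The generic dimension of the solution space is at most its dimension at $G_t$, so it suffices to work at $G_t$.

The space $\Theta$ is defined by constant vectors. Fix a constant complement of it. Suppose some solution lay outside $\Theta$. Subtracting its component in $\Theta$ and multiplying by a power of $t$, we would obtain a solution of nonnegative order whose constant term is a nonzero element of the complement.

It is therefore enough to prove that $\bar\theta\in\Theta$ whenever $\theta=\bar\theta+O(t)$ solves (2). Write $J=J(\theta)$, and let $\bar\theta(p)$ be the sum of $\bar\theta$ along a path $p$. Expanding $J$ as a sum over walks gives $\operatorname{ord}J_{cb}\ge d(b,c)$. By (F2), a path $p$ from a source $b$ to a sink $c$ with $|p|\le4h$ satisfies

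$$
J_{cb}=t^{|p|}\big(\bar\theta(p)+O(t)\big). \tag{3}
$$

*Step 1: separating the terms of (2).* Let $j\in Z$ be internal, and let $b$ be a source with $d(b,j)\le h$. Lemma IV.2(a) gives $d(b,j')>7h-4\ge5h$ for all other $j'\in Z$. In particular $b\notin Z$, so the sources in $Z$ contribute nothing to column $b$ of (2).

Fix a sink $c$. Apply this to an internal $j\in Z$ for which $\operatorname{ord}u_j(c)$ is least, with $d(b,j)\le h-1$. The term $u_j(c)y_j(b)$ then has strictly smaller order than all the others. As $\operatorname{ord}J_{cb}\ge0$, this least order exceeds $-h$. Consequently, for every internal $j\in Z$ and every source $b$ with $d(b,j)\le h$,

$$
J_{cb}=u_j(c)\,y_j(b)+O(t^{4h}). \tag{4}
$$

*Step 2: a bound on $u_j$.* We claim that, for internal $j\in Z$,

$$
\operatorname{ord}u_j(c)\ge\min\{d(j,c),\,2h\}. \tag{5}
$$

Suppose $k=\operatorname{ord}u_j(c)<2h$. By (F3), take paths $q,q'$ of length at most $h-1$ from sources $b,b'$ that enter $j$ by different edges. By (4),

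$$
d(b,c)\le k+|q|,\qquad d(b',c)\le k+|q'|.
$$

Take shortest paths from $b$ and from $b'$ to $c$. If both avoided $j$, they would form with $q$ and $q'$ a closed walk of length less than $8h$. This walk would traverse the last edge of $q$ exactly once, contrary to (F1). So one of them passes through $j$. Hence $d(j,c)\le k$, which proves (5).

*Step 3: two families of equations.*

(i) If a path $p$ from a source $b$ to a sink $c$ avoids $Z$ and $|p|<2h$, then $\bar\theta(p)=0$.

Indeed, the sources in $Z$ do not contribute to column $b$. For internal $j\in Z$, the order of $u_j(c)y_j(b)$ is at least $\min\{d(j,c),2h\}+d(b,j)$, by (5). This exceeds $|p|$, because $p$ is the unique shortest walk and avoids $j$. Now use (3).

(ii) If $j\in Z$ is internal, then $\bar\theta(q)$ has the same value for all paths $q$ of length at most $h$ from a source to $j$.

Indeed, fix a path $\rho$ of length at most $h-1$ from $j$ to a sink $c$. Applying (3) to $q\rho$ and using (4), we get

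$$
u_j(c)=t^{|\rho|}\big(\bar\theta(q)+\bar\theta(\rho)+O(t)\big),
$$

and the left side does not depend on $q$.

*Step 4: construction of $\varphi$.* References to $i$ in this step apply only when $Z=\mathcal N_i^-$.

Every internal node $v\ne i$ is reached from a source by a path $q_v$ of length at most $h-1$ that contains no node of $Z$ before $v$. To see this, take two paths as in (F3), and suppose they contain nodes $z,z'\in Z$ before $v$. Join their final segments by the edges $z\to i$ and $z'\to i$, which are omitted if $z=z'$. The resulting closed walk has length at most $2h$ and traverses one incoming edge of $v$ exactly once, contrary to (F1).

The same argument, applied to outgoing edges, shows that every internal node $v\notin Z^+$ has a path $\rho_v$ to a sink that avoids $Z$ and has length at most $h-1$.

Put $\varphi(v)=\bar\theta(q_v)$ for internal $v\ne i$, and $\varphi=0$ elsewhere. For a source $a$, let $q_a$ be the trivial path. Consider an edge $e:a\to v$ with $a\notin Z^+$. Then $v\neq i$, and $q_a$ avoids $Z$. We obtain $\bar\theta_e=\varphi(v)-\varphi(a)$ in each of the three possible cases:

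- if $v$ is a sink, apply (i) to $q_ae$;
- if $v\in Z$, apply (ii) to $q_ae$ and $q_v$;
- otherwise, apply (i) to $q_ae\rho_v$ and to $q_v\rho_v$.

Thus $\bar\theta$ agrees with a gradient except on edges that leave $Z^+$, and $\bar\theta\in\Theta$. ∎

Let $\mathcal U$ be the set of consistent matrices with $I-G$ invertible and all modules nonzero, for which the conclusions of Lemmas IV.2(b) and IV.3 and of their duals hold. These are maximal rank conditions, so $\mathcal U$ is a nonempty Zariski open set. It is invariant under scalings. On $\mathcal U$, the three choices of $Z$ give the following.

- **(T1)** $\dim L=m-n_I$.
- **(T2)** If $j$ is not a sink and $xy_j\in L$, then $x\in Q_j$. Dually, if $i$ is not a source and $x_iy\in L$, then $y\in P_i$.
- **(T3)** If $j$ is not a sink, every matrix in $L$ whose columns lie in $Q_j$ has the form
$$
\sum_{i\in\mathcal N_j^+\cup\{j\}}x_i\pi_i,\qquad \pi_i\in P_i .
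$$

Property (T3) is the dual of the last case of the lemma. Note that $P_j=0$ when $j$ is a source.

We next show that the tangent space is shared by all solutions.

**Lemma IV.4.** For generic $G$, every consistent $\tilde G$ with the same input-output matrix belongs to $\mathcal U$ and has the same space $L$.

*Proof.* Let $\mathcal X$ be the Zariski closure of the image of the map $G\mapsto M$. It is irreducible, and it has dimension $m-n_I$ by (T1). We claim that the matrices outside $\mathcal U$ have an image of smaller dimension.

These matrices form a scaling-invariant set of dimension at most $m-1$. Given one of them, consider the graph of its nonzero modules. Suppose first that every connected component of this graph contains a source or a sink. The orbit of the matrix under the scalings then has dimension $n_I$. Since $M$ is constant on orbits, the image of all such matrices has dimension at most $m-1-n_I$.

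Suppose instead that some component consists of internal nodes. Some edge of $\mathcal G$ leaves this component and some edge enters it, and both have zero modules. Give the leaving edge the value $1$. This preserves $\det(I-G)$. It also preserves $M$, because the signals in the component are still zero. The number of components decreases, and a zero module remains. Repeating this operation, we reach a matrix of the first kind, outside $\mathcal U$, with the same $M$. The claim follows.

For generic $G$, the point $M$ therefore lies outside the image of the complement of $\mathcal U$, and it is a smooth point of $\mathcal X$. The spaces $L$ of $G$ and of $\tilde G$ are both contained in the tangent space of $\mathcal X$ at $M$. By (T1), both are equal to it. ∎

### D. Recognizing a node in the tangent space

By (T2), the tangent space and $y_j$ determine $Q_j$. The next lemma picks out the individual nodes within $Q_j$.

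**Lemma IV.5.** Let $G\in\mathcal U$, let $j$ be a node that is not a sink, and let $x=\sum_{i\in\mathcal N_j^+}\alpha_ix_i$ be nonzero. If $j$ is a source, assume that $\alpha_i\neq0$ for some internal $i$. Suppose that $xy\in L$ for two linearly independent row vectors $y$. Then $x$ is a multiple of $x_i$ for some $i\in\mathcal N_j^+$, or $j$ is internal and $x$ is a multiple of $x_j$.

*Proof.* Choose $y$ with $xy\in L$ that is not a multiple of $y_j$. The vectors $x_i$, $i\in\mathcal N_j^+$, are independent. Hence (T3) and (1) give

$$
\alpha_iy=\pi_i+G_{ij}\pi_j\qquad(i\in\mathcal N_j^+), \tag{6}
$$

with $\pi_i\in P_i$ and $\pi_j\in P_j$. We use bars for classes modulo $y_j$, so that $\bar y\neq0$.

Suppose $j$ is internal. By (F1), the sets $\mathcal N_j^-$ and $\mathcal N_i^-\setminus\{j\}$, for $i\in\mathcal N_j^+$, are disjoint, and all their nodes are pairwise linked. By Lemma IV.2(b), the spaces $\bar P_j$ and $\bar P_i$, $i\in\mathcal N_j^+$, form a direct sum. There are two cases.

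- If $\bar\pi_j=0$, then $\alpha_i\bar y\in\bar P_i$ for every $i$. So only one $\alpha_i$ is nonzero.
- If $\bar\pi_j\neq0$, then all $\alpha_i$ are nonzero, and $\bar y\in\bar P_j+\bar P_i$ for at least two different $i$. Hence $\bar y\in\bar P_j$, and (6) becomes $\alpha_i\bar y=G_{ij}\bar\pi_j$. The $\alpha_i$ are then proportional to the $G_{ij}$, so $x$ is a multiple of $x_j$.

Suppose now that $j$ is a source, so that $\pi_j=0$. Let $i$ be internal with $\alpha_i\ne0$, and let $i'$ be another out-neighbor of $j$. By (F1), $\mathcal N_i^-\cap\mathcal N_{i'}^-=\{j\}$, and the nodes of $\mathcal N_i^-\cup\mathcal N_{i'}^-$ are pairwise linked. Hence $\bar P_i\cap\bar P_{i'}=0$, and (6) forces $\alpha_{i'}=0$. ∎

### E. Proof of Proposition IV.1

Let $G$ be generic and let $\tilde G$ have the same $M$. We put tildes on the quantities attached to $\tilde G$, and write $\propto$ for equality up to a nonzero factor. By Lemma IV.4, the space $L$ of $G$ contains $\tilde x_i\tilde y_j$ for every edge $j\to i$. For each internal node $v$, it therefore contains $\tilde x_v\tilde P_v$ and $\tilde Q_v\tilde y_v$. These two spaces have dimension at least two, and both contain $\tilde x_v\tilde y_v$.

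Consider a path

$$
b\to v_1\to\dots\to v_k\to c,\qquad 1\le k\le h-1,
$$

from a source to a sink. We follow it one node at a time.

Since $\tilde y_b=y_b$, property (T2) gives $\tilde x_{v_1}\in Q_b$. The vector $\tilde x_{v_1}$ is not a combination of the unit vectors belonging to the sinks in $\mathcal N_b^+$, because the $\tilde x_i$, $i\in\mathcal N_b^+$, are independent. Lemma IV.5 therefore gives $\tilde x_{v_1}\propto x_{i_1}$ for an internal node $i_1\in\mathcal N_b^+$.

Next, $x_{i_1}\tilde y_{v_1}\in L$, so $\tilde y_{v_1}\in P_{i_1}$ by (T2). The dual of Lemma IV.5 gives $\tilde y_{v_1}\propto y_{j_1}$ for some $j_1\in\mathcal N_{i_1}^-\cup\{i_1\}$. The node $j_1$ is internal, because $\tilde y_{v_1}$ is not a multiple of a unit vector.

Continuing in this way, we obtain internal nodes $i_l,j_l$ with

$$
\tilde x_{v_l}\propto x_{i_l},\qquad \tilde y_{v_l}\propto y_{j_l},\qquad j_l\in\mathcal N_{i_l}^-\cup\{i_l\},\qquad i_{l+1}\in\mathcal N_{j_l}^+\cup\{j_l\}.
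$$

At the last step we find $e_c\in Q_{j_k}$. By the dual of Lemma IV.2(b), this implies $c\in\mathcal N_{j_k}^+$.

We now show that these nodes are the right ones. Stretch each internal node $v$ into an edge $v^-\to v^+$, with the incoming edges of $v$ attached to $v^-$ and its outgoing edges to $v^+$. In the stretched graph,

$$
b,\ i_1^-,\ j_1^+,\ \dots,\ i_k^-,\ j_k^+,\ c
$$

is an undirected walk of length $2k+1$, while

$$
b,\ v_1^-,\ v_1^+,\ \dots,\ v_k^-,\ v_k^+,\ c
$$

is a path of the same length.

Suppose the walk missed an edge of the path. That edge would lie on a cycle of length at most $4k+2\le4h$ through a copy of an internal node. Undoing the stretching would give a closed walk through this node with no repeated edge, contrary to (F1). So the walk uses all $2k+1$ edges of the path, and it must coincide with the path. Thus $i_l=j_l=v_l$ for every $l$.

Every internal node lies on such a path. Hence $\tilde y_v=\lambda_vy_v$ with $\lambda_v\neq0$ for every internal $v$. The same holds with $\lambda_v=1$ at the sources, and also at the sinks, where $y_v$ is a row of $M$. For every node $i$ that is not a source, we now have

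$$
\sum_{j\in\mathcal N_i^-}\tilde G_{ij}\lambda_j\,y_j=\tilde y_i=\lambda_i\sum_{j\in\mathcal N_i^-}G_{ij}\,y_j .
$$

The vectors $y_j$ in these sums are independent. It follows that $\tilde G_{ij}=\lambda_iG_{ij}/\lambda_j$, that is, $\tilde G=\Lambda G\Lambda^{-1}$. ∎

## V. Away from short cycles, few nodes are needed

We now use Theorem IV.1 and its proof to construct small EMPs. Recall that $f$ and $s$ are the numbers of sources and sinks, and that $n_g$ is the number of nodes on cycles of length at most $g$. For $g\ge3$, these nodes include all dources and dinks.

**Theorem V.1.** There is an absolute constant $K$ such that, for every network and every integer $g\ge2$,

$$
f+s\le\nu\le f+s+2n_g+K\,n\,\frac{\log g}{g}.
$$

*Proof.* The lower bound follows from Theorem III.1. Since $\nu\le2n$, we may assume that $g$ is large. Put $k=\lfloor g/(100\log_2g)\rfloor\ge2$.

We first construct sets $\mathcal B_1$ and $\mathcal C_1$. Take as roots the sources and the $n_g$ nodes on short cycles. Add one root in each strongly connected component that has no entering edge and contains no root yet. Such a component contains a directed cycle longer than $g$, so at most $n/g$ roots are added.

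Every node is now reachable from a root. Classify the nodes by their distance from the roots, modulo $k$. Let $\mathcal B_1$ consist of the roots and the smallest class. Then every node is within distance $k-1$ of $\mathcal B_1$, and

$$
|\mathcal B_1|\le f+n_g+n/g+n/k .
$$

Construct $\mathcal C_1$ dually.

Apply Lemma IV.1 to $(\mathcal B_1,\mathcal C_1)$, with $h=2k-1$. We obtain a standard network whose internal nodes are nodes of $\mathcal G$, with in-degrees and out-degrees at least two. No cycle of length at most $g/(2k+1)$ passes through an internal node, and $g/(2k+1)\ge40\log_2g$.

We next shorten the paths in this network, using the usual random construction of dominating sets [20]. Put $R=\lceil2\log_2k\rceil$. Consider an internal node that is at distance more than $R$ from every source. At least $2^R\ge k^2$ walks of length $R$ end at this node. They start at distinct internal nodes, since otherwise a short cycle would pass through an internal node.

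Select each internal node independently with probability $1/k$. Then add every internal node that is at distance more than $R$ from all sources and all selected nodes. A given node is added with probability at most $e^{-k}\le1/k$. So some outcome gives a set $\mathcal B_2$ with at most $2n/k$ nodes. Construct $\mathcal C_2$ dually.

Attach a pendant source to each node of $\mathcal B_2$ and a pendant sink to each node of $\mathcal C_2$, unless it already has one. Every edge now lies on a path of length at most $2R+3$ from a source to a sink. Moreover,

$$
8(2R+3)\le32\log_2k+40\le40\log_2g .
$$

By Proposition IV.1, the resulting network is identifiable up to scaling.

Attaching these pendant edges commutes with the eliminations, which concern other nodes. The resulting network is thus obtained by eliminations from the standard form of $(\mathcal B_1\cup\mathcal B_2,\ \mathcal C_1\cup\mathcal C_2)$, with $\mathcal D=\mathcal B_1\cap\mathcal C_1$. By Lemmas II.1 and II.2, this EMP is valid up to scaling. Its cardinality is at most $f+s+2n_g+2n/g+6n/k$. ∎

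Letting first $n$ and then $g$ tend to infinity, we obtain the asymptotic value of $\nu$ for locally tree-like networks.

**Corollary V.1.** Consider a sequence of networks in which $n_g=o(n)$ for every fixed $g$. Then $\nu=f+s+o(n)$.

When every node branches, the decrease in $g$ is much faster.

**Theorem V.2.** Suppose that all in-degrees and out-degrees are at least $\delta\ge2$, and that there is no cycle of length at most $g$, where $g\ge48$. With $R=\lfloor g/16\rfloor-2$,

$$
\nu\le 2n\,\frac{1+R\ln\delta}{\delta^{R}} .
$$

*Proof.* Each node is reached from at least $\delta^R$ distinct nodes by paths of length $R$. Select each node with probability $R\ln\delta/\delta^R$, and add the nodes at distance more than $R$ from the selection. The expected size of the resulting set $\mathcal B$ is at most $n(1+R\ln\delta)/\delta^R$. Construct $\mathcal C$ dually. The second part of Theorem IV.1 applies with $h=2R+1$, since $8(2R+3)\le g$. ∎

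For fixed $\delta$, a network of this kind whose shortest cycle has length of order $\log n$ is thus identifiable up to scaling from $n^{1-\epsilon}$ nodes, for some $\epsilon>0$.

No bound of this type can decrease faster than exponentially in $g$. By a theorem of Erdős and Sachs [21], there is a $2\delta$-regular graph on $N\le2(2\delta)^g$ nodes with no cycle of length at most $g$. Orient it so that all in-degrees and out-degrees equal $\delta$, and take disjoint copies. By Theorem III.1, each copy needs at least $2\sqrt N$ excitations and measurements. Hence $\nu\ge n(2\delta)^{-g/2}$ for these networks.

## VI. Understanding the rôle of short cycles

We first show how cycles other than triangles obstruct identifiability. We then illustrate the saving that Theorem V.1 makes possible.

### A. Example A

Consider nodes $a_0,\dots,a_k$. Join each $a_{l-1}$ to $a_l$ by two paths of length $g\ge2$ with disjoint interiors. This network has $n=k(2g-1)+1$ nodes, one source and one sink. It has no dource, no dink, and no cycle of length at most $g$.

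Suppose that all the interior nodes of one pair of paths are hidden. The data then depend on the two path gains only through their sum. A scaling multiplies both gains by the same factor, so it preserves their ratio. We can change the ratio while keeping the sum, and the EMP is therefore not valid up to scaling.

Each pair thus needs an excitation or a measurement of its own, which gives

$$
\nu\ge\frac{n-1}{2g-1}.
$$

So the last term in Theorem V.1 cannot be improved by more than the factor $\log g$.

The mechanism is the one behind a dource, where a path of length two runs parallel to a single edge. Longer parallel paths cause the same difficulty, but any one of their interior nodes can be used to separate them. They force no particular node, and so they do not appear in the list of [1]. Their cost per node decreases with their length.

### B. Example B

Let each ordered pair of distinct nodes be an edge independently with probability $d/n$, where $d>0$ is fixed, and discard the isolated nodes. For fixed $g$, the expected value of $n_g$ is at most $\sum_{k=2}^g(2d)^k$, which does not grow with $n$. The fractions of sources and of sinks both converge in probability to $e^{-d}(1-e^{-d})$. By Theorem V.1,

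$$
\frac{\nu}{n}\longrightarrow 2e^{-d}(1-e^{-d})\qquad\text{in probability}.
$$

The limit is about $0.095$ for $d=3$ and $0.013$ for $d=5$. Exact identification, in contrast, requires an excitation or a measurement at every remaining node.

Asymptotically, the sources and sinks account for the whole cost of identification up to scaling, although for $d>1$ the network has a giant strongly connected component. By Proposition III.1, the other nodes serve only to fix the scale of their own signals, and each of them may be excited or measured at will.

## VII. Conclusion

The bound of $n$ excitations and measurements can greatly overstate what is needed to determine a dynamic network, if the scaling of hidden signals is accepted. Sources, sinks, dources and dinks still impose their constraints. But it is enough to treat the sources, the sinks and the nodes on short cycles, and to add a small fraction of the other nodes. All modules are then generically determined up to scaling, with no distant second solution.

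The result concerns uniqueness. It provides neither an estimation algorithm nor a bound on the variance, and the constants have not been optimized. The condition on short cycles is sufficient but not necessary. Deciding which short cycles can be left hidden, beginning with those formed by bidirectional links, remains open.

## References

[1] E. Mapurunga, M. Gevers, and A. S. Bazanella, "Identifiability of dynamic networks: the essential rôle of dources and dinks," arXiv:2211.10825, 2022.

[2] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger, and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

[3] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, pp. 2240–2253, 2019.

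[4] A. S. Bazanella, M. Gevers, and J. M. Hendrickx, "Network identification with partial excitation and measurement," in *Proc. IEEE Conf. Decision and Control*, 2019.

[5] E. Mapurunga and A. S. Bazanella, "Optimal allocation of excitation and measurement for identification of dynamic networks," arXiv:2007.09263, 2020.

[6] E. Mapurunga, M. Gevers, and A. S. Bazanella, "Necessary and sufficient conditions for the identifiability of isolated loops," *IEEE Control Syst. Lett.*, vol. 6, pp. 2276–2281, 2022.

[7] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," *IEEE Trans. Autom. Control*, vol. 68, pp. 6820–6827, 2023.

[8] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "Identifiability in dynamic acyclic networks with partial excitations and measurements," arXiv:2201.07548, 2022.

[9] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," in *Proc. IEEE Conf. Decision and Control*, 2020, pp. 4342–4347.

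[10] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[11] S. Shi, X. Cheng, and P. M. J. Van den Hof, "Single module identifiability in linear dynamic networks with partial excitation and measurement," arXiv:2012.11414, 2020.

[12] E. B. Curtis, D. Ingerman, and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.*, vol. 283, 1998.

[13] A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764, 2006.

[14] D. Materassi and M. V. Salapaka, "Network reconstruction of dynamical polytrees with unobserved nodes," in *Proc. IEEE Conf. Decision and Control*, 2012.

[15] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang, "Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning," arXiv:2603.04780, 2026.

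[16] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472, 2024.

[17] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[18] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[19] A. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, "Identification of dynamic models in complex networks with prediction error methods: predictor input selection," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[20] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[21] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
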